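\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\FT}{\mathcal{F}}
\newcommand{\mm}{\mathcal{E}}
\newcommand{\cl}{\mathcal{C}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\SRF}{\mathrm{SRF}}

\begin{document}
\title{Super-resolution of near-colliding point sources: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the recovery of a signal $F(x)=\sum_{j=1}^d a_j\delta(x-x_j)$ whose Fourier transform is known on $[-\Omega,\Omega]$ to accuracy $\epsilon$. Suppose that $p$ nodes form a cluster with minimal separation $\Delta\le 1/\Omega$, and that the others are well separated. Put $\SRF=(\Omega\Delta)^{-1}$. Batenkov, Goldman and Yomdin proved that for $\epsilon\lesssim\SRF^{-2p+1}$ the minimax errors for the nodes and the amplitudes are of order $\SRF^{2p-2}\epsilon/\Omega$ and $\SRF^{2p-1}\epsilon$ in the cluster, and $\epsilon/\Omega$ and $\epsilon$ outside it. We give a short, self-contained proof of the whole theorem. The upper bounds are obtained by testing the data against a product of sines. They have explicit constants and extend to arbitrary node configurations. The lower bounds are obtained by rescaling one fixed curve of signals.
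\end{abstract}

\maketitle

\section{Introduction}

\subsection{Super-resolution of spike trains}
A \emph{spike train} with amplitudes $a_j\in\CC$ and nodes $x_j\in\R$, and its Fourier transform, are given by
\[
F(x)=\sum_{j=1}^d a_j\delta(x-x_j),\qquad \FT(F)(s)=\sum_{j=1}^d a_je^{-2\pi i s x_j}.
\]
In sparse super-resolution one has to estimate these $2d$ parameters from a function $\Phi$ with
\begin{equation}\label{eq:data}
|\Phi(s)-\FT(F)(s)|\le\epsilon,\qquad |s|\le\Omega .
\end{equation}
Exact data determine $F$, by the method of Prony \cite{Prony}. The question is how much the error $\epsilon$ must be amplified.

\subsection{Rayleigh limit and clustered nodes}
The answer depends on the least distance $\Delta$ between the nodes. Recovery is stable when $\Delta$ exceeds a suitable multiple of the Rayleigh limit $1/\Omega$ \cite{CFG}. Below this limit the amplification is a power of the \emph{super-resolution factor} $\SRF=(\Omega\Delta)^{-1}$. For nodes on a grid this was found by Donoho \cite{Donoho}, and the sharp power for $d$ spikes is $2d-1$ \cite{DN,LL}. Batenkov, Goldman and Yomdin \cite{BGY} allowed arbitrary real nodes, of which only $p$ form a cluster. For $\epsilon\lesssim\SRF^{-2p+1}$ they determined the orders of the minimax errors:
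\[
\begin{array}{l|cc}
 & \text{nodes} & \text{amplitudes}\\ \hline
\text{outside the cluster} & \epsilon/\Omega & \epsilon\\
\text{in the cluster} & \SRF^{2p-2}\epsilon/\Omega & \SRF^{2p-1}\epsilon
\end{array}
\]

\subsection{Main contributions}
We give a new proof of this result (Theorem \ref{thm:minimax}), and of the upper and lower bounds on error sets which accompany it in \cite{BGY} (Theorems \ref{thm:upper} and \ref{thm:lower}). The constants are uniform in the same parameters as there. Beyond calculus, we use only the ordinary inverse function theorem and the Schwarz lemma, both for the lower bound.

The upper bound in \cite{BGY} is proved by sampling the data at $2d$ equispaced frequencies. This requires a sampling rate which keeps the nodes apart on the circle, norm bounds for inverse confluent Vandermonde matrices, and a quantitative inverse function theorem. A long further argument, which compares different rates, then excludes the aliased solutions. We replace all of these steps by one explicit test function (Lemma \ref{lem:test}) and a greedy matching of the nodes. Cluster and non-cluster nodes are handled together, and the resulting estimate holds for every node configuration (Proposition \ref{prop:general}).

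The lower bound in \cite{BGY} relies on quantitative results about the moment map from \cite{AGY}, and on a consequence of Tur\'an's first theorem. We need neither, because it suffices to invert the moment map near one fixed signal.

\subsection{Related work and discussion}
The closest earlier argument is that of Liu and Ammari \cite[Section 2]{LA}. Their location-amplitude identities eliminate all the nodes of two signals except for one node, or except for one pair. We make the same two eliminations. Those identities use a common sampling step, so they see the nodes only modulo a period, and the stability results drawn from them in \cite{LA} concern sources in one interval of length $O(d/\Omega)$.

We avoid this restriction by giving each eliminated node its own frequency. Lagrange-type trigonometric polynomials with factors dilated according to the distances between the nodes are due to Li and Liao \cite{LL}, and were developed by Li \cite{Li}, as a tool for bounding the smallest singular value of a Fourier matrix. Our quantity $\Pi_j$ is, up to constants, the reciprocal of the ``complexity'' in \cite{LL}. The contribution here is to combine these two ideas, together with the standard device of greedy matching, into a proof of the full theorem which assumes nothing about the competing signal.

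Two analyses of specific algorithms give parts of the upper bound. Katz, Diab and Batenkov \cite{KDB} obtain the node and amplitude rates for Prony's method with several clusters, at fixed bandwidth. Huang and Liu \cite[Theorem 2.1]{HL} bound the largest node error of ESPRIT on the torus by a multiple of $\SRF^{2p-2}\epsilon/\Omega$, under the weaker condition $\epsilon\lesssim\SRF^{-2p+2}$. Their theorem builds on a singular value estimate and an eigenvalue matching theorem. It does not cover the amplitudes, or the better rate outside the cluster. Unlike these works, we make no claim about tractable algorithms.

Perturbing a cluster while fixing its first $2p-1$ moments is the idea of \cite{ABY,AGY,BGY}, and we only simplify its execution. Our examples have positive amplitudes. That positive signals suffice was shown by Liu and Ammari in \cite{LApos}.

\subsection{Organization of the paper}
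Section \ref{sec:main} states the three theorems and derives the third from the first two. After a rescaling in Section \ref{sec:norm}, we prove the upper bound in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}.

\section{Minimax bounds for clustered signals}\label{sec:main}

\subsection{Notation and preliminaries}
The setting is that of \cite{BGY}. We write $\Pd$ for the set of signals $F=(\av,\xv)$ with $\av\in\CC^d$ and real nodes $x_1<\dots<x_d$. The parameters of a second signal $F'$ are denoted by $a'_j,x'_j$. Throughout, $\epsilon,\Omega>0$ and $2\le p\le d$. As in \cite{BGY}, the set $\cl=\{\kappa,\dots,\kappa+p-1\}\subseteq\{1,\dots,d\}$ of cluster indices is fixed.

\begin{definition}
The \emph{error set} of $F\in\Pd$ is
\[
E_{\epsilon,\Omega}(F)=\{F'\in\Pd:\ |\FT(F')(s)-\FT(F)(s)|\le\epsilon\ \text{ for }|s|\le\Omega\}.
\]
The sets of values taken on it by $x'_j$ and by $a'_j$ are denoted by $E^{\xv,j}_{\epsilon,\Omega}(F)$ and $E^{\av,j}_{\epsilon,\Omega}(F)$.
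\end{definition}

\begin{definition}
The \emph{minimax errors} over a class $U\subseteq\Pd$ are
\[
\mm^{\xv,j}(\epsilon,U,\Omega)=\inf_{\mathfrak f}\sup_{F,\Phi}|x'_j-x_j|,\qquad
\mm^{\av,j}(\epsilon,U,\Omega)=\inf_{\mathfrak f}\sup_{F,\Phi}|a'_j-a_j|.
\]
Here $\mathfrak f$ runs over all maps from bounded functions on $[-\Omega,\Omega]$ to $U$, the supremum is over all $F\in U$ and $\Phi$ satisfying \eqref{eq:data}, and $F'=\mathfrak f(\Phi)$.
\end{definition}

\subsection{Uniform estimates for clustered configurations}

\begin{definition}
Let $0<\tau,\eta\le1$ and $0<h\le T$. The nodes $\xv$ are \emph{$(p,h,T,\tau,\eta)$-clustered} if, for all $j\ne k$,
\[
\tau h\le|x_j-x_k|\le h\quad\text{when } j,k\in\cl,\qquad
\eta T\le|x_j-x_k|\le T\quad\text{otherwise}.
\]
For $0<m\le M$, let $U$ be the class of signals in $\Pd$ with such nodes and with $m\le|a_j|\le M$ for all $j$.
\end{definition}

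In \cite{BGY} the amplitude condition is written $m\le\|\av\|\le M$, but it is used coordinatewise (see Appendix D there). This reading is necessary, since a spike of amplitude zero can be moved freely.

We abbreviate the amplification factors by
\[
X_j=\frac1\Omega\times\begin{cases}(\Omega\tau h)^{-2p+2},&j\in\cl,\\ 1,&j\notin\cl,\end{cases}
\qquad\qquad
A_j=\begin{cases}(\Omega\tau h)^{-2p+1},&j\in\cl,\\ 1,&j\notin\cl,\end{cases}
\]
and we put $C_d=(9d)^{2d}$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $F\in\Pd$ have $(p,h,T,\tau,\eta)$-clustered nodes and $|a_j|\ge m>0$ for all $j$. If $\frac1{\eta T}\le\Omega\le\frac1h$ and $\epsilon\le\frac{m}{C_d}(\Omega\tau h)^{2p-1}$, then for all $j$
\[
\diam E^{\xv,j}_{\epsilon,\Omega}(F)\le\frac{2C_d}{m}X_j\epsilon,\qquad
\diam E^{\av,j}_{\epsilon,\Omega}(F)\le 2C_dA_j\epsilon .
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
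There are $c,c'>0$, depending only on $d,p,m,M$, with the following property. Let $\tau\le\frac1{p-1}$, $\eta<\frac1d$, $h\le\frac Td$ and $\Omega h\le1$. Then there is $F\in U$ such that, for every $\epsilon\le c'(\Omega\tau h)^{2p-1}$, some $F'\in E_{\epsilon,\Omega}(F)$ satisfies
\begin{equation}\label{eq:lower}
|x'_j-x_j|\ge cX_j\epsilon,\qquad |a'_j-a_j|\ge cA_j\epsilon\qquad\text{for $j=\kappa$ and all $j\notin\cl$}.
\end{equation}
In particular, these are lower bounds for $\diam E^{\xv,j}_{\epsilon,\Omega}(F)$ and $\diam E^{\av,j}_{\epsilon,\Omega}(F)$. If moreover
\begin{equation}\label{eq:room}
m<M,\qquad \tau<\frac1{2(p-1)},\qquad \eta<\frac1{2d},
\end{equation}
then $F'$ can be taken in $U$.
\end{theorem}

Together these give the main theorem of \cite{BGY}.

\begin{theorem}\label{thm:minimax}
There is $c''>0$, depending only on $d,p,m,M$, with the following property. If \eqref{eq:room} holds, $\frac1{\eta T}\le\Omega\le\frac1h$ and $\epsilon\le c''(\Omega\tau h)^{2p-1}$, then:
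\begin{enumerate}
\item for every $j\notin\cl$,
\[
\mm^{\xv,j}(\epsilon,U,\Omega)\asymp\frac\epsilon\Omega,\qquad \mm^{\av,j}(\epsilon,U,\Omega)\asymp\epsilon;
\]
\item in the cluster,
\[
\max_{j\in\cl}\mm^{\xv,j}(\epsilon,U,\Omega)\asymp\frac\epsilon\Omega(\Omega\tau h)^{-2p+2},\qquad
\max_{j\in\cl}\mm^{\av,j}(\epsilon,U,\Omega)\asymp\epsilon(\Omega\tau h)^{-2p+1}.
\]
\end{enumerate}
Here $\asymp$ means that the ratio lies between two positive constants depending only on $d,p,m,M$.
\end{theorem}

\begin{proof}
Take $c''=\min(c',m/(2C_d))$. Theorem \ref{thm:lower} applies because $h\le\eta T<T/d$, and it gives $F,F'\in U$. The data $\Phi=\FT(F')$ satisfy \eqref{eq:data} for both signals. So in each coordinate any estimator errs, for one of the two, by at least half the distance in \eqref{eq:lower}.

Conversely, let $\mathfrak f(\Phi)$ be any signal in $U$ for which \eqref{eq:data} holds, or a fixed element of $U$ if there is none. If $\Phi$ comes from $F\in U$, then $\mathfrak f(\Phi)$ and $F$ both lie in $E_{2\epsilon,\Omega}(F)$. Theorem \ref{thm:upper}, with $2\epsilon$ in place of $\epsilon$, bounds the errors.
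\end{proof}

\section{Normalization}\label{sec:norm}
Multiplying all nodes by $\Omega$ turns $F$ into a signal $\tilde F$ with $\FT(\tilde F)(s)=\FT(F)(\Omega s)$, and so maps $E_{\epsilon,\Omega}(F)$ onto $E_{\epsilon,1}(\tilde F)$. It replaces $h,T$ by $\Omega h,\Omega T$, multiplies node errors by $\Omega$, and does not change amplitudes. All our statements are invariant under this change, so in the proofs we take $\Omega=1$.

\section{Upper bounds}\label{sec:upper}

\subsection{Overview of the proof}
We measure distances in Rayleigh lengths and truncate them at $1$. For $F\in\Pd$ put
\[
\rho(u,v)=\min(1,\Omega|u-v|),\qquad
\sigma_j=\min_{k\ne j}\rho(x_j,x_k),\qquad
\Pi_j=\prod_{k\ne j}\rho(x_j,x_k).
\]
Theorem \ref{thm:upper} is a special case of the following estimate.

\begin{proposition}\label{prop:general}
Let $F\in\Pd$, and suppose that $C_d\,\epsilon\le|a_j|\sigma_j\Pi_j^2$ for all $j$. Then every $F'\in E_{\epsilon,\Omega}(F)$ satisfies
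\[
|x'_j-x_j|\le\frac{C_d\,\epsilon}{\Omega|a_j|\Pi_j^2},\qquad
|a'_j-a_j|\le\frac{C_d\,\epsilon}{\sigma_j\Pi_j^2},\qquad j=1,\dots,d.
\]
\end{proposition}

To prove it we integrate bandlimited functions against $F'-F$. A function vanishing at all the nodes of both signals except $x_j$ bounds the node error. A function vanishing at all of them except $x_j$ and $x'_j$ bounds the amplitude error.

\subsection{The test function}

\begin{lemma}\label{lem:test}
Let $\Omega=1$ and $F'\in E_{\epsilon,1}(F)$. Let $w\in\R$, $n<2d$, and $y_1,\dots,y_n\in\R\setminus\{w\}$, with repetitions allowed. Then there is a function $g$ with $g(w)=1$ and $g(y_1)=\dots=g(y_n)=0$ such that
\begin{equation}\label{eq:pairing}
\Big|\sum_{k=1}^d a'_kg(x'_k)-\sum_{k=1}^d a_kg(x_k)\Big|\le\epsilon\prod_{l=1}^n\frac{2d}{\rho(w,y_l)}
\end{equation}
and, for $0\le\theta\le1$,
\begin{equation}\label{eq:flat}
|g(u)-1|\le3^n\theta\qquad\text{whenever }\ |u-w|\le\theta\min_l|w-y_l|.
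\end{equation}
\end{lemma}

\begin{proof}
Take
\[
g(u)=\prod_{l=1}^n\frac{\sin(\omega_l(u-y_l))}{\sin(\omega_l(w-y_l))},\qquad
\omega_l=\frac1{d\max(1,|w-y_l|)}.
\]
Since $\omega_l|w-y_l|=\rho(w,y_l)/d\le1$, the denominators satisfy
\begin{equation}\label{eq:denominator}
|\sin(\omega_l(w-y_l))|\ge\frac{\omega_l|w-y_l|}{2}=\frac{\rho(w,y_l)}{2d}.
\end{equation}
By Euler's formula, the product of the numerators is an average of $2^n$ functions $\zeta e^{-2\pi isu}$ with $|\zeta|=1$ and $|s|\le\frac1{2\pi}\sum_l\omega_l<1$. The integral of each against $F'-F$ has modulus at most $\epsilon$. This gives \eqref{eq:pairing}.

The $l$-th numerator is $\omega_l$-Lipschitz. So for $u$ as in \eqref{eq:flat}, each factor of $g(u)$ is within $2\theta$ of $1$, by \eqref{eq:denominator}. Hence $|g(u)-1|\le(1+2\theta)^n-1\le3^n\theta$, the last step by convexity in $\theta$.
\end{proof}

\subsection{Proof of the upper bound}

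\begin{proof}[Proof of Proposition \ref{prop:general}]
Let $\Omega=1$. Match the nodes of $F$ with those of $F'$ greedily: choose a closest pair with one node from each signal, remove it, and repeat. Relabel the spikes of $F'$ so that $x'_k$ is matched with $x_k$; Step 2 will show that no label changes. Put $r_k=|x'_k-x_k|$. Then
\begin{equation}\label{eq:greedy}
|x_j-x'_k|\ge\min(r_j,r_k),
\end{equation}
since $x_j$ and $x'_k$ were both available when the earlier of the pairs $j,k$ was chosen.

\smallskip
\noindent\textbf{Step 1: one node.} Put $B=2^{d-1}(2d)^{2d-1}\le C_d/3$. We claim that if an index $j$ satisfies
\begin{equation}\label{eq:condition}
|x_j-x'_k|\ge r_k\qquad\text{for all }k\ne j,
\end{equation}
then
\begin{equation}\label{eq:node}
r_j\le\frac{B\epsilon}{|a_j|\Pi_j^2}\le\frac{\sigma_j}3 .
\end{equation}
The second inequality follows from the assumption on $\epsilon$. For the first we may assume $r_j>0$. By \eqref{eq:condition} and the triangle inequality, $|x_j-x'_k|\ge\frac12|x_j-x_k|$ for $k\ne j$. Apply Lemma \ref{lem:test} with $w=x_j$, taking the other $2d-1$ nodes of $F$ and $F'$ as the $y_l$. Only one term survives in \eqref{eq:pairing}, and we get
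\[
|a_j|\le\frac{(2d)^{2d-1}\epsilon}{\Pi_j\prod_{k=1}^d\rho(x_j,x'_k)}\le\frac{B\epsilon}{\Pi_j^2\min(1,r_j)}.
\]
Thus \eqref{eq:node} holds for $\min(1,r_j)$. As $\sigma_j/3<1$, it holds for $r_j$.

\smallskip
\noindent\textbf{Step 2: all nodes.} Let $J=\{k: r_k>\sigma_k/3\}$. For $k\notin J$ and any $j\ne k$ we have
\begin{equation}\label{eq:good}
|x_j-x'_k|\ge\sigma_k-r_k\ge r_k.
\end{equation}
Suppose that $J\neq\emptyset$, and take $j\in J$ with $r_j$ largest. Then \eqref{eq:condition} holds, by \eqref{eq:greedy} for $k\in J$ and by \eqref{eq:good} for $k\notin J$. Step 1 gives $j\notin J$, a contradiction.

So $J=\emptyset$. By \eqref{eq:good}, every $j$ satisfies \eqref{eq:condition} and hence \eqref{eq:node}. In particular $r_j,r_k\le\frac13|x_j-x_k|$ for $j\ne k$. The nodes $x'_k$ are therefore in increasing order, so their labels are the original ones, and \eqref{eq:node} proves the bound for the nodes.

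\smallskip
\noindent\textbf{Step 3: amplitudes.} Apply Lemma \ref{lem:test} with $w=x'_j$, taking the $2d-2$ nodes $x_k,x'_k$ with $k\ne j$ as the $y_l$. By Step 2, both $x_k$ and $x'_k$ are at distance at least $\frac13|x_j-x_k|\ge\sigma_j/3$ from $w$. So \eqref{eq:pairing}, and \eqref{eq:flat} with $\theta=3r_j/\sigma_j\le 1$, give
\[
|a'_j-a_jg(x_j)|\le\frac{(6d)^{2d-2}\epsilon}{\Pi_j^2},\qquad
|g(x_j)-1|\le\frac{3^{2d-1}r_j}{\sigma_j}.
\]
Since $|a_j|r_j\le B\epsilon/\Pi_j^2$ and $\sigma_j\le1$, we conclude that
\[
|a'_j-a_j|\le\frac{\big((6d)^{2d-2}+3^{2d-1}B\big)\epsilon}{\sigma_j\Pi_j^2}
\le\frac{2^d(6d)^{2d}\epsilon}{\sigma_j\Pi_j^2}\le\frac{C_d\,\epsilon}{\sigma_j\Pi_j^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We have $\Omega\eta T\ge1$ and $\Omega\tau h\le1$. Hence $\sigma_j=\Pi_j=1$ for $j\notin\cl$, while $\sigma_j\ge\Omega\tau h$ and $\Pi_j\ge(\Omega\tau h)^{p-1}$ for $j\in\cl$. So Proposition \ref{prop:general} applies, and each diameter is at most twice the corresponding bound there.
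\end{proof}

\begin{remark}
Any number of clusters can be treated in the same way. Suppose the minimal separation is $\Delta\le1/\Omega$, and let $p_j$ count the nodes at distance less than $1/\Omega$ from $x_j$, including $x_j$. Then Proposition \ref{prop:general} can be used with $\sigma_j\ge\Omega\Delta$ and $\Pi_j\ge(\Omega\Delta)^{p_j-1}$, and with $\sigma_j=1$ if $p_j=1$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We need to perturb only one signal, the train of unit spikes at $1,\dots,p$.

\begin{proposition}\label{prop:curve}
There are $\gamma,K>0$, depending only on $p$, such that for every $t\in[0,1]$ one can find real numbers $b_1,\dots,b_p$ and $y_1,\dots,y_p$ with
\begin{gather}
|b_j-1|,\ |y_j-j|\le t\quad(1\le j\le p),\qquad\quad |b_1-1|,\ |y_1-1|\ge\gamma t,\label{eq:move}\\
\Big|\sum_{j=1}^p\big(b_je^{-2\pi isy_j}-e^{-2\pi isj}\big)\Big|\le Kt|s|^{2p-1},\qquad|s|\le1.\label{eq:invisible}
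\end{gather}
\end{proposition}

We first deduce the theorem.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\Omega=1$. Call a gap $x_{j+1}-x_j$ \emph{inner} if $j,j+1\in\cl$, and \emph{outer} otherwise. The nodes are $(p,h,T,\tau,\eta)$-clustered whenever
\begin{equation}\label{eq:gaps}
\text{the inner gaps lie in }\Big[\tau h,\frac h{p-1}\Big]\quad\text{and the outer gaps lie in }\Big[\eta T,\frac Td\Big],
\end{equation}
since their total extent is then at most $h+(d-p)T/d\le T$.

Let $F$ have all amplitudes equal to $a=(m+M)/2$, inner gaps $\Delta$ and outer gaps $D$, where
\[
(\Delta,D)=\Big(\frac{3\tau h}2,\frac{3T}{4d}\Big)\ \text{ if \eqref{eq:room} holds},\qquad
(\Delta,D)=\Big(\tau h,\frac Td\Big)\ \text{ otherwise}.
\]
Place it so that the cluster nodes are $\Delta,2\Delta,\dots,p\Delta$. In both cases \eqref{eq:gaps} holds, so $F\in U$, and also $\Delta\le\min(1,D)$. Put
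\[
v=\frac{\epsilon}{a(K+8d)},\qquad t=v\Delta^{-2p+1}\le\frac{c'}{a(K+8d)}.
\]
Choose $c'$ so that this last bound is at most $\frac16$, and also at most $\frac{M-m}{M+m}$ if $m<M$.

To define $F'$, take $b_j,y_j$ from Proposition \ref{prop:curve} for this $t$. Give the cluster the amplitudes $ab_j$ and the nodes $\Delta y_j$. For $j\notin\cl$ put $a'_j=a(1+v)$ and $x'_j=x_j+v$. As $v\le t\Delta$, no node moves by more than $\Delta/6$. So each gap changes by at most a third of its length, and $F'\in\Pd$.

For $|s|\le1$, the cluster changes the Fourier transform by at most $aKt\Delta^{2p-1}=aKv$, by \eqref{eq:invisible} at the point $\Delta s$. Each other spike changes it by at most $a(1+2\pi)v\le8av$. Hence $F'\in E_{\epsilon,1}(F)$. The displacements are $v$ and $av$ for $j\notin\cl$, while \eqref{eq:move} gives
\[
|x'_\kappa-x_\kappa|\ge\gamma v\Delta^{-2p+2},\qquad |a'_\kappa-a_\kappa|\ge a\gamma v\Delta^{-2p+1}.
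\]
Since $\Delta\le\frac32\tau h$, this proves \eqref{eq:lower}.

Finally, assume \eqref{eq:room}. The inner gaps of $F'$ lie in $[\tau h,2\tau h]$ and its outer gaps in $[\frac T{2d},\frac Td]$, so \eqref{eq:gaps} holds. Also $|a'_j-a|\le at\le(M-m)/2$ for all $j$. Thus $F'\in U$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:curve}]
Consider the moment map $(b,y)\mapsto\big(\sum_jb_jy_j^n\big)_{n=0}^{2p-1}$ from $\R^{2p}$ to itself, at the point $b_j=1$, $y_j=j$. Its derivative in a direction $(\beta,\xi)$ is $\big(L(u^n)\big)_{n=0}^{2p-1}$, where $L$ is the functional
\[
L(f)=\sum_{j=1}^p\big(\beta_jf(j)+\xi_jf'(j)\big)
\]
on polynomials $f(u)$ of degree at most $2p-1$. The polynomials $q_j(u)=\prod_{l\ne j}\big(\frac{u-l}{j-l}\big)^2$ have degree $2p-2$ and satisfy
\begin{equation}\label{eq:hermite}
L\big((u-j)q_j\big)=\xi_j,\qquad L(q_j)=\beta_j+q_j'(j)\xi_j .
\end{equation}
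So $L=0$ forces $\xi=\beta=0$, and the derivative is invertible. By the inverse function theorem there is a smooth curve $(b(t),y(t))$, starting at our point, along which the moments of orders $0,\dots,2p-2$ are constant and the last moment grows at unit speed.

For the initial velocity $(\beta,\xi)$ of this curve, $L(f)$ is the coefficient of $u^{2p-1}$ in $f$. Then \eqref{eq:hermite} gives $\xi_1\ne0$ and
\[
\beta_1=-q_1'(1)\xi_1=2\Big(1+\frac12+\dots+\frac1{p-1}\Big)\xi_1\ne0.
\]
Therefore, after replacing $t$ by a sufficiently small constant multiple of $t$, we have \eqref{eq:move} on $[0,1]$ for some $\gamma>0$. All choices so far depend only on $p$.

The sum in \eqref{eq:invisible} is an entire function of $s$. By the upper bounds in \eqref{eq:move}, its modulus on the complex disc $|s|\le1$ is at most $Kt$, with $K=K(p)$. Its derivatives of orders $0,\dots,2p-2$ vanish at $s=0$, because the corresponding moments are unchanged. The Schwarz lemma, that is, the maximum principle applied to its quotient by $s^{2p-1}$, now gives \eqref{eq:invisible}.
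\end{proof}

\end{document}
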